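# A CONCAVITY DICHOTOMY FOR RARE-EVENT SIMULATION OF INDICATOR MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a Markov chain that records the defaults of $n$ names, where a default can only raise the rates of the others. We estimate both tails of the default count $C_T$ of a pool to relative accuracy, on any network and at any contagion strength. For rates that are subadditive in the default set and piecewise log-Lipschitz in time, we give an unbiased importance sampling estimator of $\mathbb P(C_T\ge k)$. With high probability over a set-up stage it has bounded relative error, and its cost is $2^{O(k)}$ times a polynomial in $n$ and the time-regularity parameters. For rates that are submodular and constant in time, the joint survival function is log-concave, and $\mathbb P(C_T<k)$ can be approximated at polynomial cost for fixed $k$. For single-index contagion with a continuous link and a free baseline and offset, concavity of the link is the exact boundary. For every non-concave link, the upper tail (with piecewise constant coefficients) and the lower tail (with constant coefficients) are NP-hard to approximate at $k=1$.

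## 1 INTRODUCTION

Consider $n$ names, each of which defaults at most once. Suppose that the default rate of a surviving name is a function of time and of the set $M_t\subseteq[n]=\{1,\dots,n\}$ of names already in default. Giesecke and Shkolnik (2010) call such an $M$ an indicator Markov chain. The names may be firms tied by contracts, or components that share a load. These chains also reproduce the fixed-time distributions of general intensity models (Giesecke et al. 2010).

Fix a pool $A\subseteq[n]$, which may be a small part of the network, and let $C_T=|M_T\cap A|$. For $1\le k\le|A|$ we want
$$y=\mathbb P(C_T\ge k)\qquad\text{and}\qquad \bar y=\mathbb P(C_T<k). \tag{1}$$
These are the two tails of the $k$th default time. Either one can be exponentially small in $n$, even for $k=1$, and plain Monte Carlo then needs exponentially many trials.

Existing guarantees for importance sampling (IS) are asymptotic and restrict the model. The scheme of Giesecke and Shkolnik (2010) is logarithmically efficient when the smallest and largest total rates have asymptotically equivalent Poisson rate functions. Deng, Giesecke, and Lai (2012) obtain logarithmic efficiency under technical conditions by resampling. Djehiche, Hult, and Nyquist (2016) treat mean-field models. Recent methods apply to more general systems (Sun, Moody, and Barthel 2026; Ben Hammouda, Chupin, and Tempone 2026), but to our knowledge they have no worst-case bounds polynomial in the size of the system.

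We ask which contagion mechanisms permit efficient rare-event simulation on *every* network. The answer is simplest for the single-index rates
$$p^i(t,B)=a_i(t)+b_i(t)\Big[\phi\Big(\theta_i+\sum_{j\in B\setminus\{i\}}\beta_{ij}\Big)-\phi(\theta_i)\Big]. \tag{2}$$
Here the link $\phi$ is continuous and nondecreasing on $[0,\infty)$, and all parameters are nonnegative. If $\phi$ is concave and $k$ is fixed, then $y$ can be estimated at polynomial cost when $a_i,b_i$ are piecewise constant, and $\bar y$ can when they are constant. If $\phi$ is not concave, each of these two problems is NP-hard (Theorem 3).

The algorithms do not need the form (2). The upper tail needs subadditive rates with some regularity in time (Theorem 1). The lower tail needs submodular rates that are constant in time (Theorem 2). The costs grow with $k$ as $2^{O(k)}$ and $n^{O(k)}$. Both orders are optimal under the randomized exponential time hypothesis (Proposition 1).

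The closest earlier results concern network reliability. For linear rates and $k=1$, discretizing time turns $y$ into the two-terminal reliability of an acyclic graph. That problem has an approximation scheme (Arenas et al. 2021; Feng and Guo 2024), as does its version on general graphs (Feng, Fu, and Guo 2026). These algorithms rely on independent edges, a representation that nonlinear rates generally lack. We borrow the idea of a backward induction with stored samples from the first two papers. The third also controls reused samples with a martingale and Harris's inequality. The new ingredients here are a procedure that merges stored cascades of a nonlinear chain, and a convexity property of the survival event.

We use the following conventions. The chain starts at $M_0=\emptyset$, and a surviving name $i$ defaults at the finite rate $p^i(t,M_t)\ge0$. We set $p^i(t,B)=p^i(t,B\setminus\{i\})$ when $i\in B$. **Throughout, $p^i(t,B)$ is nondecreasing in $B$.** Cost counts arithmetic operations, exponentials, logarithms, uniform draws and rate evaluations. Computing or inverting the time integral of one rate also counts as one operation, and is elementary for piecewise constant rates. Hardness refers to the usual Turing model.

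## 2 CONTAGION REGIME

In §2.1 we state the conditions on the rates. In §2.2 we bound $M$ by a discrete chain, on which the measure change of §3 acts.

### 2.1 Rate Conditions

**Condition 1.** For all $i,t,B,B'$, we have $p^i(t,B\cup B')\le p^i(t,B)+p^i(t,B')$.

**Condition 2.** We are given $\kappa\ge0$ and a partition of $[0,T)$ into $J$ intervals, closed on the left and open on the right, such that $p^i(t,B)\le e^{\kappa|t-s|}p^i(s,B)$ for all $i,B$ whenever $s$ and $t$ lie in the same interval.

**Condition 3.** The rates do not depend on time, and for all $i,B,B'$,
$$p^i(B\cup B')+p^i(B\cap B')\le p^i(B)+p^i(B').$$

Condition 3 implies the other two. None of them restricts the size of the rates or the shape of the network. For concave $\phi$, the rates (2) are submodular in $B$ at each time, so they satisfy Condition 1.

The test model of Giesecke and Shkolnik (2010, §5) has rates $a_i(t)+\sum_{j\in B\setminus\{i\}}\beta_{ij}$, with $a_i$ smooth and positive. It satisfies Conditions 1 and 2 for every nonnegative matrix $(\beta_{ij})$, with $J=1$ and $\kappa=\max_{i,t}|a_i'(t)/a_i(t)|$.

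### 2.2 A Dominating Discrete Chain

We use the total hazard construction (Shaked and Shanthikumar 1987; Yu 2007). Name $i$ receives a standard exponential threshold $E_i$, independently of the others, and defaults when $\int_0^t p^i(s,M_s)\,ds$ reaches $E_i$. Under Condition 2 we restart this construction on each of the $J$ intervals with fresh thresholds. Write $M(E)$ for the path produced by all $nJ$ thresholds. Put
$$L=\lceil 2Jn^2(1+2\kappa T)\rceil,\qquad \rho=e^{\kappa nT/L},\qquad \sigma=1+n/L,\qquad c=\rho^2\sigma .$$
Then $c^{nJ}\le e^{1/2}<2$.

The discrete chain $D$ starts empty and spends $L+n$ slots on each interval. Shift the interval to $[0,L\delta)$, let $D_0$ be the state on entering it, and put $t_\ell=\min(\ell-1,L-1)\delta$. Using the thresholds of that interval, define
$$D_\ell=D_0\cup\Big\{i:\ \sum_{j=1}^{\ell}\rho\delta\,p^i(t_j,D_{j-1})\ge E_i\Big\},\qquad 1\le\ell\le L+n. \tag{3}$$
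Let $D_*(E)$ be the state after the last slot of the last interval.

**Lemma 1.** *Under Condition 2, $M_T(E)\subseteq D_*(E)\subseteq M_T(E/c)$. Consequently $\mathbb P(|D_*\cap A|\ge k)\le2y$.*

*Proof.* Write $M=M(E)$ and $M'=M(E/c)$. We assume the inclusions at the start of an interval and prove them at its end. Let $\tilde M_t=D_{\lfloor t/\delta\rfloor}$ and $\tilde p^i(t,B)=\rho\,p^i(t_{\lfloor t/\delta\rfloor+1},B)$. The sum in (3) equals $\int_0^{\ell\delta}\tilde p^i(t,\tilde M_t)\,dt$. By Condition 2,
$$p^i(s,B)\le\tilde p^i(t,B)\le\rho^2p^i(s,B)\qquad\text{for }0\le s<L\delta,\ \ s\le t\le s+n\delta. \tag{4}$$

Suppose that the $j$th default of $M$ in the interval is that of name $i$, at time $\tau$. We show by induction on $j$ that $i\in\tilde M_{\tau+j\delta}$. The induction hypothesis gives $M_s\subseteq\tilde M_{s+(j-1)\delta}$ for $s<\tau$. Hence, by (4),
$$\int_0^{\tau+(j-1)\delta}\tilde p^i(t,\tilde M_t)\,dt\ \ge\ \int_0^\tau p^i(s,M_s)\,ds=E_i .$$
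So $i$ is in the discrete chain at the next grid point. Since $j\le n$, the first inclusion follows.

For the second, we show by induction on $\ell$ that $D_\ell\subseteq M'_{\ell\delta/\sigma}$. The hypothesis gives $\tilde M_{\sigma s}\subseteq M'_s$ for $s<\ell\delta/\sigma$. For $i\in D_\ell\setminus D_0$, we substitute $t=\sigma s$ and use (4) to get
$$E_i\le\sigma\rho^2\int_0^{\ell\delta/\sigma}p^i(s,M'_s)\,ds .$$
Thus $i\in M'_{\ell\delta/\sigma}$. At $\ell=L+n$ this time is $L\delta$.

Finally, the density of $E/c$ is at most $c^{nJ}$ times that of $E$. □

We now break the discrete chain into $m=nJ(L+n)$ *trials*, one for each name and slot, numbered $1,\dots,m$ slot by slot. We add a dummy element $0$. Suppose that trial $j$ belongs to name $i$ and slot $\ell$ of some interval. For $X\subseteq\{0,\dots,m\}$ let
$$f_j(X)=\rho\delta\,p^i\big(t_\ell,\ \{\text{names having a trial in }X\text{ from any earlier slot}\}\big),$$
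except that $f_j(X)=0$ if $X$ has no element below $j$. Each $f_j$ is nondecreasing and depends only on the elements below $j$. Under Condition 1 it is subadditive.

Let $\omega_1,\dots,\omega_m$ be independent standard exponentials under $\mathbb P$. For $B\subseteq\{0,\dots,r\}$ define the *cascade* $X_r(B;\omega)$ as follows. Start from $X=B$ and, for $j=r+1,\dots,m$, add $j$ to $X$ if $\omega_j\le f_j(X)$.

By memorylessness, the names that appear in $X_0(\{0\};\omega)$, read slot by slot, have the law of the path of $D$. Given that path, (3) confines each threshold $E_i$ to an explicit interval. The thresholds are then independent truncated exponentials, which are easy to draw.

## 3 IMPORTANCE SAMPLING

Assume Conditions 1 and 2. Following the color coding method of Alon, Yuster, and Zwick (1995), fix a coloring $\chi:A\to[k]$. For a set $X$ of names or trials, let $\chi(X)$ be the set of colors of the pool names represented in $X$. For $S\subseteq[k]$ put
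$$h_r(B,S)=\mathbb P\big(\chi(X_r(B;\omega))\supseteq S\big).$$
The cascade is increasing in $B$ and decreasing in $\omega$. Decreasing events of independent variables are positively correlated (Harris 1960), so
$$h_r(B,S)\,h_r(B',S')\le h_r(B\cup B',S\cup S'). \tag{5}$$
We can decide whether $h_r(B,S)>0$ by running the cascade in which every trial with positive hazard succeeds.

### 3.1 Measure Change

The zero-variance measure is the Doob transform by $h$, which we approximate. A *guide* is a family of functions $g_j(B,S)\ge0$ such that $g_m=h_m$, and $g_j>0$ exactly where $h_j>0$.

Given $r,B,S$ with $h_r(B,S)>0$, define a measure $\mathbb Q_{r,B,S}$ by running the cascade from $X^r=B$ as follows. At trial $j$ let $\pi_j=1-\exp(-f_j(X^{j-1}))$ and
$$G_j=\pi_j\,g_j(X^{j-1}\cup\{j\},S)+(1-\pi_j)\,g_j(X^{j-1},S).$$
Add $j$ with probability $\pi_jg_j(X^{j-1}\cup\{j\},S)/G_j$, and call the resulting set $X^j$. Then draw $\omega_j$ from its $\mathbb P$-law given this outcome. The likelihood ratio is
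$$W=\prod_{j=r+1}^m\frac{G_j}{g_j(X^j,S)}.$$
The outcome sequences that can occur are exactly those that have positive $\mathbb P$-probability and end with all colors of $S$. So, for every measurable $F\ge0$,
$$\mathbb E_{\mathbb Q_{r,B,S}}[WF(\omega)]=\mathbb E_{\mathbb P}\big[F(\omega);\ \chi(X_r(B;\omega))\supseteq S\big]. \tag{6}$$
If $h_r(B,S)=0$ we set $W=0$, and (6) still holds.

Call $g_j$ *accurate* if $e^{-1/(4m)}h_j\le g_j\le e^{1/(4m)}h_j$ everywhere. In that case $G_j\le e^{1/(4m)}h_{j-1}(X^{j-1},S)$. If $g_{r+1},\dots,g_m$ are accurate, the bounds telescope and give
$$W\le2h_r(B,S). \tag{7}$$

### 3.2 Merging Cascades

A guide has exponentially many arguments $B$. We will evaluate it using only stored cascades that start from single elements. Fix $r$ and drop it from the notation.

For $R\subseteq\{0,\dots,m\}$ and $U\subseteq\{0,\dots,r\}$, define $\Phi(R,U;\omega)$ as follows. Start from $X=R\cup U$. For each $j>r$ outside $R$, in increasing order, add $j$ if $\omega_j\le f_j(X)-f_j(R)$.

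The next lemma adds starting elements in stages, a device also used by Mossel and Roch (2010). Let $u_1,\dots,u_b\in\{0,\dots,r\}$ be distinct. Put $B_a=\{u_1,\dots,u_a\}$ and $R_a=X(B_a;\omega)$, so that $R_0=\emptyset$.

**Lemma 2.**

*(i) Let $a\le a'$. Given $R_0,\dots,R_a$, the set $R_{a'}$ has the law of $\Phi(R_a,B_{a'}\setminus B_a;\omega')$, where $\omega'$ is an independent copy of $\omega$.*

*(ii) For all $R,U,\omega$, we have $\Phi(R,U;\omega)\subseteq R\cup X(U;\omega)$.*

*Proof.* (i) Fixing $R_0\subseteq\dots\subseteq R_a$ constrains each $\omega_j$ separately. For $j\notin R_a$ the constraint is $\omega_j>f_j(R_a)$. The excesses $\omega'_j=\omega_j-f_j(R_a)$ are therefore conditionally independent standard exponentials. We have $R_{a'}\supseteq R_a$, and a trial $j\notin R_a$ belongs to $R_{a'}$ exactly when $\omega'_j\le f_j(R_{a'})-f_j(R_a)$.

(ii) Write $X'=X(U;\omega)$ and suppose that the inclusion holds below $j$. If $j$ is added, then subadditivity gives $\omega_j\le f_j(R\cup X')-f_j(R)\le f_j(X')$. So $j\in X'$. □

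A *bank* consists of $N$ draws $(\omega,W)$ from $\mathbb Q_{r,\{u\},S}$ for every $u\in\{0,\dots,r\}$ and $S\subseteq[k]$, all independent. It defines the random measures
$$\nu_u=\frac1N\sum_{S\subseteq[k]}\ \sum_{\text{draws for }(u,S)}W\,\mathbf 1\{\chi(X(\{u\};\omega))=S\}\,\delta_\omega. \tag{8}$$
They are independent, and by (6) the mean of each is the $\mathbb P$-law of $\omega$.

Given $B=\{u_1<\dots<u_b\}$, let $\mu_0$ be the unit mass at the empty set. For $a=1,\dots,b$ perform two steps.

- *Merge.* Let $\mu'_a$ be the image of $\mu_{a-1}\otimes\nu_{u_a}$ under $(R,\omega)\mapsto\Phi(R,\{u_a\};\omega)$.
- *Resample.* For each $I\subseteq[k]$, take the restriction of $\mu_a'$ to $\{R:\chi(R)=I\}$. If it is nonzero, replace it by $N$ independent draws from its normalization, each carrying $1/N$ of its mass. Call the result $\mu_a$.

The output is $\hat h(B,S)=\mu_b(\chi\supseteq S)$. We store with the bank the $(m+1)2^kN$ uniform variables needed for resampling. Thus $\hat h$ is a fixed function once the bank is drawn. Evaluating it requires no call to a guide.

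### 3.3 IS Algorithm

Naor, Schulman, and Srinivasan (1995) construct, in time $2^{O(k)}\mathrm{poly}(n)$, a family $\mathcal H$ of $2^{O(k)}\log(2n)$ colorings such that every $k$-subset of $A$ receives all $k$ colors under some member. For a set $B$ of names, let $\mathcal N(B)$ be the number of $\chi\in\mathcal H$ with $\chi(B)=[k]$. Then $\mathcal N(B)>0$ exactly when $|B\cap A|\ge k$.

Given $\eta\in(0,1)$, let $N=2560(m+1)m^28^k$. Let $q$ be the least odd integer above $8\log(2^{m+k+1}|\mathcal H|/\eta)$.

*Set-up.* For each $\chi\in\mathcal H$, and for $r=m-1,\dots,1$:

- Draw $q$ independent banks, using $g_{r+1},\dots,g_m$.
- Define $g_r(B,S)$ as the median of the $q$ values $\hat h(B,S)$, computed on demand. Override it by $0$ if $h_r(B,S)=0$, and by $1$ if the median is zero but $h_r(B,S)>0$.

*Sampling.* Independently for each $\chi\in\mathcal H$:

- Draw $(\omega,W)$ from $\mathbb Q_{0,\{0\},[k]}$ and read off the path of $D$.
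- Draw $E$ from its $\mathbb P$-law given that path, and compute $M=M(E)$.
- Put $Y_\chi=W/\mathcal N(M_T)$ if $\chi(M_T)=[k]$, and $Y_\chi=0$ otherwise.

The estimator is $Y=\sum_{\chi\in\mathcal H}Y_\chi$.

## 4 BOUNDED RELATIVE ERROR

An estimator has bounded relative error if its variance is at most a constant times the square of its mean. This is stronger than logarithmic efficiency. The bound below holds for each individual chain, with no limit taken.

**Theorem 1.** *Suppose that the rates are nondecreasing in $B$ and satisfy Conditions 1 and 2. Conditionally on the set-up, $Y$ has mean $\mathbb P(C_T\ge k)$. With probability at least $1-\eta$ over the set-up, its conditional variance satisfies*
$$\mathrm{Var}(Y)\le4\,\mathbb P(C_T\ge k)^2 .$$
*The set-up and each sample cost $2^{O(k)}\mathrm{poly}(n,J,\kappa T,\log(1/\eta))$. This bound does not depend on the size of the rates or on the probability being estimated.*

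*Proof. Step 1: the variance of $\hat h$.* Fix $\chi$ and $r$, and condition on accurate $g_{r+1},\dots,g_m$. Fix $B=\{u_1<\dots<u_b\}$. By Lemma 2(i) and induction on $a$, the mean of $\mu_a$ is the law of $R_a$. Let $\Gamma$ be the least number such that
$$\mathbb E\big[\mu_a(\chi\supseteq I)^2\big]\le\Gamma\,h(B_a,I)^2\qquad\text{for all }a\le b,\ I\subseteq[k]. \tag{9}$$
It is finite, because the weights are bounded and the left side vanishes when $h(B_a,I)=0$.

Fix $b'\le b$ and $S\subseteq[k]$. For $a\le b'$ write
$$H=h(B_{b'},S),\qquad U_a=B_{b'}\setminus B_a,\qquad V_a(R)=\mathbb P\big(\chi(R_{b'})\supseteq S\mid R_a=R\big).$$
The two parts of Lemma 2 give
$$V_a(R)\le h\big(U_a,S\setminus\chi(R)\big). \tag{10}$$
By Lemma 2(i) and the independence of the $\nu_u$, the sequence
$$\mu_0(V_0),\ \mu'_1(V_1),\ \mu_1(V_1),\ \dots,\ \mu'_{b'}(V_{b'}),\ \mu_{b'}(V_{b'})$$
is a martingale. It starts at $H$ and ends at $\mu_{b'}(\chi\supseteq S)$. We bound its increments.

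Resampling preserves the mass of each set $\{\chi=I\}$. By (10), its conditional variance is at most
$$\frac1N\sum_I\mu_a(\chi=I)^2\,h(U_a,S\setminus I)^2 .$$
By (9) and (5), this has mean at most $2^k\Gamma H^2/N$.

For the merge step, consider a draw in (8) with $\chi(X(\{u_a\};\omega))=I'$, and a set $R$ with $\chi(R)=I$. By Lemma 2(ii), the merged set has no colors outside $I\cup I'$. The draws are independent, so (7) and (10) bound the conditional variance by
$$\frac4N\sum_{I'}\Big(\sum_I\mu_{a-1}(\chi=I)\,h(\{u_a\},I')\,h\big(U_a,S\setminus(I\cup I')\big)\Big)^2 .$$
By (9) and two applications of (5), each term of the inner sum has $L^2$ norm at most $\Gamma^{1/2}H$. So the display has mean at most $4\cdot8^k\Gamma H^2/N$.

Summing the increments, we obtain
$$\mathrm{Var}\big(\mu_{b'}(\chi\supseteq S)\big)\le\frac{5(m+1)8^k}{N}\,\Gamma H^2=\frac{\Gamma H^2}{512m^2}.$$
Since $b'$ and $S$ were arbitrary, $\Gamma\le1+\Gamma/512$, and so $\Gamma\le2$. Therefore
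$$\mathrm{Var}\,\hat h(B,S)\le \frac{h(B,S)^2}{256m^2}.$$

*Step 2: accuracy of the guide.* By Chebyshev's inequality, $\hat h(B,S)$ has relative error at most $1/(8m)$ with probability at least $3/4$. By Hoeffding's inequality, the median of $q$ copies misses this bound with probability at most $e^{-q/8}$. A relative error of $1/(8m)$ is within the factor $e^{\pm1/(4m)}$.

There are at most $2^{m+k+1}|\mathcal H|$ tuples $(\chi,r,B,S)$. A union bound over the first inaccurate stage shows that all guides are accurate with probability at least $1-\eta$.

*Step 3: the estimator.* By Lemma 1, $\chi(M_T)=[k]$ implies $\chi(D_*)=[k]$. So (6) gives, for any guide,
$$\mathbb E[Y_\chi]=\mathbb E_{\mathbb P}\big[1/\mathcal N(M_T);\ \chi(M_T)=[k]\big].$$
The sum of these means over $\mathcal H$ is $y$. If the guides are accurate, then (7) and Lemma 1 give $Y_\chi\le2h_0(\{0\},[k])\le4y$. By independence,
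$$\mathrm{Var}(Y)\le\sum_\chi\mathbb E[Y_\chi^2]\le4y\sum_\chi\mathbb E[Y_\chi]=4y^2 .$$

*Step 4: cost.* One value of a guide takes at most $q(m+1)(2^kN)^2$ evaluations of $\Phi$, together with the resampling. One draw from a measure $\mathbb Q$ takes at most $2m$ guide values. The set-up makes at most $|\mathcal H|\,q\,m(m+1)2^kN$ draws. Each of these numbers is $2^{O(k)}\mathrm{poly}(m,\log(1/\eta))$. □

After a successful set-up, the average of $\lceil16/\varepsilon^2\rceil$ samples has relative error at most $\varepsilon$ with probability at least $3/4$. The discrete chain only shapes the sampling measure, so there is no discretization bias.

## 5 THE LOWER TAIL

A relative approximation of $y$ says nothing about $\bar y=1-y$ when $\bar y$ is small. We treat this case by convex geometry. Assume Condition 3. Use a single threshold vector $E\in(0,\infty)^n$, and let $\tau_i(E)\in(0,\infty]$ be the default times. Denote the total rate by
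$$p(B)=\sum_{i\notin B}p^i(B).$$

We need four published results.

- If $F$ is submodular and $F(\emptyset)=0$, then $t\mapsto\int_0^\infty F(\{j:t_j>s\})\,ds$ is convex on $\mathbb R_+^n$ (Lovász 1983).
- Integrating a log-concave function over some of its variables leaves a log-concave function (Prékopa 1973).
- A submodular function on $n$ elements can be minimized with $\mathrm{poly}(n)$ operations and evaluations (Schrijver 2000).
- Let a convex body be given by a membership test, which may err on the boundary, and by inner and outer balls of radii $r_0$ and $r_1$. Its volume can be estimated to relative error $\varepsilon$ with probability $1-\eta$, and a point can be drawn within total variation $\varepsilon$ of uniform. The cost is polynomial in the dimension, $1/\varepsilon$, $\log(1/\eta)$ and $\log(r_1/r_0)$ (Dyer, Frieze, and Kannan 1991; Kannan, Lovász, and Simonovits 1997).

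**Theorem 2.** *Suppose that the rates are nondecreasing in $B$ and satisfy Condition 3.*

*(i) The function $t\mapsto\mathbb P(\tau_1>t_1,\dots,\tau_n>t_n)$ is log-concave on $\mathbb R_+^n$.*

*(ii) $\mathbb P(C_T<k)$ can be estimated to relative error $\varepsilon$, with probability at least $1-\eta$, at cost*
$$n^{O(k)}\,\mathrm{poly}\big(1/\varepsilon,\ \log(1/\eta),\ \log(2+Tp(\emptyset))\big).$$

*Proof.* (i) The function $B\mapsto p^i(B)\mathbf 1\{i\notin B\}$ is submodular. Its second difference in two names other than $i$ is nonpositive by Condition 3. Its second difference in $i$ and $j$ is $p^i(B)-p^i(B\cup\{j\})\le0$. It follows that $p$ is submodular too.

Submodularity is preserved by taking complements. Lovász's theorem therefore shows that
$$\Lambda_i(t)=\int_0^{t_i}p^i(\{j:t_j\le s\})\,ds$$
is convex in $t\in\mathbb R^n_+$. With inequalities read coordinatewise, let
$$K(t)=\{E\in\mathbb R_+^n:\ E\ge\Lambda(t')\text{ for some }t'\ge t\}.$$
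The set $\{(t,E):E\in K(t)\}$ is the projection of a convex set, so it is convex. We claim that
$$\operatorname{int}K(t)\subseteq\{E:\tau_i(E)>t_i\text{ for all }i\}\subseteq K(t). \tag{11}$$

For the second inclusion, take $t'_i=\min(\tau_i,\max_jt_j)$. Then $t'\ge t$ and $\Lambda_i(t')=\int_0^{t_i'}p^i(M_s)\,ds\le E_i$.

For the first, an interior point satisfies $E_i>\Lambda_i(t')$ for all $i$ and some $t'\ge t$. Suppose that $\tau_i\le t'_i$ for some $i$, and choose such an $i$ with $\tau_i$ least. Then $M_s\subseteq\{j:t'_j\le s\}$ for $s<\tau_i$. Hence
$$E_i=\int_0^{\tau_i}p^i(M_s)\,ds\le\Lambda_i(t')<E_i,$$
which is impossible. This proves (11).

The boundary of a convex set is Lebesgue null. So the survival function equals $\int_{K(t)}e^{-\sum_iE_i}\,dE$, and Prékopa's theorem gives (i).

(ii) First fix a nonempty $A'\subseteq A$, and let $z(A')$ be the probability that all of $A'$ survives to $T$. Let $K$ be the closure of $K(t)$ for $t=T\mathbf 1_{A'}$. Compute a minimizer $B^*$ of $p$ among the sets disjoint from $A'$. For $t'\ge t$,
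$$\sum_i\Lambda_i(t')=\int_0^\infty p(\{j:t_j'\le s\})\,ds\ge Tp(B^*).$$
Equality holds at $t^*=T\mathbf 1_{[n]\setminus B^*}$. Thus $\xi(E)=\sum_iE_i-Tp(B^*)$ is nonnegative on $K$ and vanishes at the point $E^*=\Lambda(t^*)$ of $K$. Moreover,
$$z(A')=e^{-Tp(B^*)}\int_Ke^{-\xi}\,dE .$$

Shrinking $K$ towards $E^*$ by the factor $n/(n+1)$ maps $K$ into itself. This gives $\int_Ke^{-n\xi/(n+1)}\le e\int_Ke^{-\xi}$. Under the law of $E$ conditioned on $K$, we therefore have $\mathbb E\,e^{\xi/(n+1)}\le e$, and so $\mathbb E\,\xi^2\le6(n+1)^2$.

Given $\varepsilon'\in(0,1)$, let $d=\lceil6(n+1)^2/\varepsilon'\rceil$. A standard lifting produces the convex body
$$\mathcal K=\{(E,x)\in K\times\mathbb R_+^d:\ x_j\le1-\xi(E)/d\text{ for all }j\},$$
whose volume is $\int_K(1-\xi/d)_+^d\,dE$. For $\xi\ge0$ we have
$$e^{-\xi}(1-\xi^2/d)\le(1-\xi/d)_+^d\le e^{-\xi}.$$
So this volume approximates $\int_Ke^{-\xi}$ to relative error $\varepsilon'$. Also, the $E$-coordinate of a uniform point of $\mathcal K$ is within total variation $\varepsilon'$ of the law of $E$ conditioned on $K$.

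The body contains the box $(E^*+[0,1/(2n)]^n)\times[0,1/2]^d$, and it lies within distance $Tp(\emptyset)+2d$ of the origin. By (11), membership can be tested by computing $\tau(E)$. The volume algorithm therefore estimates $z(A')$, and it approximately samples the chain conditioned on the survival of $A'$.

We finish with the union estimator of Karp and Luby (1983). The event $\{C_T<k\}$ occurs exactly when some $A'\subseteq A$ of size $|A|-k+1$ survives. There are at most $n^{k-1}$ such sets. If $Z$ is the number of them that survive, then
$$\bar y=\sum_{A'}z(A')\,\mathbb E[1/Z\mid A'\text{ survives}].$$
Each conditional expectation lies in $[n^{1-k},1]$. Take $\varepsilon'=\varepsilon n^{1-k}/10$. Averages of $n^{O(k)}\varepsilon^{-2}\log(2/\eta)$ conditional samples then estimate all the terms to relative error $\varepsilon$, with the required probability. □

Part (i) implies that the first default time of any pool has an increasing failure rate. For monotone chains without submodularity, Brown and Chaganty (1983) proved the weaker property of an increasing failure rate average.

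Time homogeneity probably cannot be dropped from (ii). Give each vertex of an acyclic graph its own time window, in topological order. Two-terminal unreliability then becomes a survival probability under linear contagion, and approximating it is #BIS-hard (Feng and Guo 2024).

## 6 HARDNESS RESULTS

We now show that every failure of concavity in (2) makes both tails intractable. For the lower tail we need an estimate of the decay rate.

**Lemma 3.** *Let the rates be constant in time, and let $\bar p=\max_Bp(B)$. Let $\mathcal D$ be a nonempty family of sets closed under taking subsets, and let $B^*$ minimize $p$ on $\mathcal D$. Suppose that $p^i(\emptyset)\ge\lambda$ for all $i\in B^*$, where $0<\lambda\le1$. Then for $T\ge1$,*
$$\frac{\lambda^ne^{-\bar p}}{n!}\ \le\ e^{Tp(B^*)}\,\mathbb P(M_T\in\mathcal D)\ \le\ (1+\bar pT)^n .$$

*Proof.* For the lower bound, let the names of $B^*$ default in a fixed order during $[0,1]$, with no other default before $T$. For the upper bound, the chain jumps at rate at least $p(B^*)$ while it is in $\mathcal D$, and it jumps at most $n$ times. So $\mathbb P(M_T\in\mathcal D)$ is at most the probability that a Poisson variable of mean $Tp(B^*)$ is at most $n$. □

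**Theorem 3.** *Let $\phi$ be continuous and nondecreasing on $[0,\infty)$, and not concave. There is a $\theta\ge0$, depending only on $\phi$, such that the following hold for the models (2) with all $\theta_i=\theta$, all other parameters rational, and $k=1$.*

*(i) With piecewise constant $a_i,b_i$, it is NP-hard to approximate $y$ within a factor $2$, or even $\log y$ within any constant factor.*

*(ii) With constant $a_i,b_i$, it is NP-hard to approximate $\bar y$ within a factor $2$.*

*More generally, let $f\ge0$ be any fixed nondecreasing set function of finitely many inputs that is not submodular. Then the conclusion of (ii) holds for the chains in which each rate is either a rational constant or $f$ applied to the states of some other names.*

*Proof. Normalization.* For small $\alpha>0$, the function $\phi(x)-\alpha x^2$ is not concave either. By continuity, there is an interval $[\theta,\theta+w_0]$ on which it lies below the chord joining its values at the endpoints. Let $s_0$ be the slope of the chord of $\phi$ on that interval. Then
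$$0\le\phi(\theta+x)-\phi(\theta)\le s_0x-\alpha x(w_0-x),\qquad0\le x\le w_0 .$$
So the ratio $(\phi(\theta+x)-\phi(\theta))/x$ is at most $s_0-\alpha w_0/5$ for $x\le4w_0/5$, and it equals $s_0$ at $w_0$. Choose a rational $w$ close to $w_0$. For a suitable rational $b>0$, the function $\psi(x)=b[\phi(\theta+wx)-\phi(\theta)]$ satisfies
$$\psi(1)>1,\qquad\psi(x)\le\gamma x\ \text{ on }[0,3/4],\qquad\text{for some }\gamma<1. \tag{12}$$

(i) We simulate a monotone circuit. Each name is at risk during a single window of unit length, which comes after the windows of the names it depends on. Let $N$ be a large integer.

An OR gate with input states $x_1,x_2\in\{0,1\}$ is one name with rate $N\psi(x_1+x_2)$. It errs with probability at most $e^{-N}$.

An AND gate has $N$ layers of $N^2$ names, followed by one output name. Put $Z_0=N(x_1+x_2)/2$, and let $Z_\ell$ be the number of defaults in layer $\ell$. Each name in layer $\ell$ has rate $\psi(Z_{\ell-1}/N)/N$, and the output has rate $N\psi(Z_N/N)$. Given $Z_{\ell-1}$, the count $Z_\ell$ is binomial with mean $N^2(1-e^{-\psi(Z_{\ell-1}/N)/N})$. By (12) and Chernoff's bound, there is a $c_0>0$ such that the following hold for large $N$.

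- If $Z_{\ell-1}\ge N$, then $Z_\ell\ge N$ except with probability $e^{-c_0N}$.
- If $Z_{\ell-1}\le3N/4$, then $Z_\ell$ has mean at most $\gamma Z_{\ell-1}$, and $Z_\ell\le3N/4$ except with probability $e^{-c_0N}$.

When both inputs are in default, the output therefore survives with probability at most $Ne^{-c_0N}+e^{-N}$. Otherwise $Z_0\le N/2$, and the output defaults with probability at most
$$\mathbb P(Z_N\ge1)\le Ne^{-c_0N}+N\gamma^N .$$

Now take a set cover instance with $v$ sets and optimum $s\ge1$. Give each set a name with rate $4^{-v-1}$ in the first window, and let $\pi\le4^{-v-1}$ be its default probability. Add a circuit that tests whether the defaulted sets form a cover, and let its output be the pool.

The probability of a cover lies between $\pi^s$ and $2^v\pi^s$. A polynomial $N$ makes the total error probability of the gates at most $\pi^v/2$. Hence
$$\pi^{s+1/2}\le y\le\pi^{s-1/2}.$$
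Either kind of approximation in (i) thus determines $s$ within a constant factor. That task is NP-hard (Bellare et al. 1993).

(ii) By (12), the function $\psi((x_1+x_2)/2)$ is not submodular. So it suffices to prove the last assertion. The reduction follows the familiar hardness of non-submodular minimization (Cohen et al. 2006). Choose a set $R$ of inputs of $f$, and two further inputs, labeled $1$ and $2$, such that
$$\Delta=f(R\cup\{1,2\})-f(R\cup\{1\})-f(R\cup\{2\})+f(R)>0 .$$
Put $a=f(R\cup\{1\})+f(R\cup\{2\})-2f(R)$, and fix a rational $\lambda_0\in(3a,3a+2\Delta)$.

Let $G$ be a cubic graph on $v$ vertices. Each vertex is a name with constant rate $\lambda_0$. Each edge contributes two pool names with rate $f$, whose inputs $1$ and $2$ are the endpoints of the edge, in the two orders. The inputs in $R$ are wired to auxiliary names whose constant rate is the least integer above $3v\max f$. All remaining inputs are wired to names of rate zero.

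We minimize $p$ over sets disjoint from the pool. Some minimizer contains all the auxiliary names and no name of rate zero. For a set of this kind whose vertex part $B$ spans $e(B)$ edges, the total rate is
$$(\lambda_0+3f(R))\,v-(\lambda_0-3a)|B|+2\Delta\,e(B).$$
Deleting an endpoint of a spanned edge lowers this value. So the minimum is
$$(\lambda_0+3f(R))\,v-(\lambda_0-3a)\,\mathrm{ind}(G),$$
where $\mathrm{ind}(G)$ is the independence number.

By Lemma 3, a factor 2 estimate of $\bar y$ at a polynomial horizon $T$ gives this minimum to any prescribed inverse polynomial accuracy. The two coefficients can be found in the same way from the graphs $K_4$ and $K_{3,3}$. We recover $\mathrm{ind}(G)$, which is NP-hard to compute for cubic graphs (Garey and Johnson 1979). □

If $\phi$ is convex and not affine, (12) can be arranged with $\theta=0$. In particular, for the power links $\phi(x)=x^\nu$ the transition occurs exactly at $\nu=1$.

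It remains to examine the dependence on $k$. The randomized exponential time hypothesis (ETH) asserts that 3-SAT has no bounded-error algorithm subexponential in the number of variables.

**Proposition 1.** *Assume the randomized ETH. Consider linear rates with constant rational coefficients and $A=[n]$. No randomized algorithm approximates $y$ within a factor 2 in time $2^{o(k)}$ times a polynomial in the input length. None approximates $\bar y$ within a factor 2 in time $n^{o(k)}$ times such a polynomial.*

*Proof.* Let $G$ have $v$ vertices and $e(G)$ edges. For $y$, take $T=2$ and one name for each vertex and each edge. Vertices have rate $\epsilon=2^{-3n-3}$. The rate of an edge is the number of its endpoints in default. Let $s<v$ and $k=e(G)+s$.

If $G$ has a vertex cover of size $s$, let the cover default by time 1 and all edges by time 2. This gives $y\ge2^{-n}\epsilon^s$. Otherwise $C_T\ge k$ requires $s+1$ vertex defaults, so $y\le4^n\epsilon^{s+1}=2^{-n-3}\epsilon^s$. Under the hypothesis, vertex cover cannot be decided in time $2^{o(v+e(G))}$ (Impagliazzo, Paturi, and Zane 2001).

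For $\bar y$, take one name for each vertex. The rate of $u$ is $1+\deg u$ plus the number of its neighbors in default. Then
$$p(B)=v+2e(G)-|B|-2e(B).$$
The minimum of $p$ over $|B|<k$ reveals whether $G$ has a clique of size $k-1$. Lemma 3 recovers this minimum from an estimate of $\bar y$ at a polynomial horizon. Under the hypothesis, this clique problem cannot be decided in time $n^{o(k)}$ (Chen et al. 2006). □

We close with the limits of these results. When $k$ is proportional to $n$ our costs are exponential, and by Proposition 1 no algorithm can be polynomial in both $n$ and $k$ on all networks unless the randomized ETH fails. The polynomials have high degree, and we make no claim about numerical performance. For the lower tail, Theorems 2 and 3 classify all fixed nondecreasing rules. For the upper tail, the classification covers the family (2), and we do not know whether every fixed rule that violates subadditivity is hard.
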